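# Measurement noise in Gaussian ODE filters: exact convergence orders and coverage guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian ODE filters account for inexact evaluations of the vector field through a measurement variance $R$. Existing global guarantees cover only priors with one derivative and $R=\mathcal O(h)$, where $h$ is the step size. We determine the effect of $R$ for priors with any number $q$ of derivatives. We first bound the posterior variance in terms of the resolution $\ell=\max\{h,(hR)^{1/(2q)}\}$, and then show that the uniform error has exact order $\ell^{q+1}$. The filter therefore converges uniformly precisely when $hR\to0$. This includes constant $R$, for which it had been expected to fail. After an initial layer, the error of the first-order filter drops to the exact order $h^{q+1}+h^{3/2}R^{1/2}+hR$. When the evaluations carry random noise of bounded variance $R\gg h^{2q-1}$, this filter attains the optimal statistical rate, and its credible ellipsoids have asymptotically exact frequentist coverage. The coverage of the zeroth-order filter can be arbitrarily close to zero.

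## 1 Introduction

Probabilistic numerics treats a computation as an inference problem and returns a posterior distribution over its result [1]. For ordinary differential equations (ODEs), the standard method of this kind is the Gaussian ODE filter [2, 3], which has been applied to optimal control [4], latent force models [5] and the propagation of model uncertainty [6]. It places a Gaussian process (GP) prior with $q$ derivatives on the solution and conditions on one evaluation of the vector field per step. Its likelihood contains a *measurement variance* $R$, intended to represent the error in these evaluations [7, 8]. Such errors arise whenever the vector field is estimated or computed approximately.

A user who chooses $R>0$ needs to know how much accuracy this choice costs, and whether the reported uncertainty is correct when the evaluations really are noisy. Neither follows from the theory of GP regression. The filter evaluates the vector field at its own predictions, so every error affects all later data.

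Kersting, Sullivan and Hennig [8] studied the model $R\asymp h^p$ and asked how small $p$ may be before fast convergence is lost. They proved global order one for $q=1$ and $p\ge1$, and left $q\ge2$ open. Tronarp, Särkkä and Hennig [9] obtained order $q$ for the maximum a posteriori estimate, which is a different estimator and is conditioned exactly ($R=0$). Krämer and Hennig [10] demonstrated rapid convergence experimentally up to $q=11$, again with $R=0$. Classical solvers have been analysed under bounded evaluation errors [11], but they have no measurement variance and produce no posterior. To our knowledge, the exact dependence of the filter on $R$ has not been established for any $q$, and no coverage guarantee under random evaluation errors is available.

**This work.** We answer the question of [8] for all $q$ and $R$. The governing quantity is the *resolution*
$$
\ell:=\max\bigl\{h,\ (hR)^{1/(2q)}\bigr\},\tag{1}
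$$
which is the length of time over which the filter averages its data. We show that the posterior standard deviation is $\mathcal O(\ell^q)$ and that the posterior mean depends stably on the data, uniformly in $R$. We then show that the error in the derivative is concentrated within distance $\mathcal O(\ell)$ of the newest observation. These facts yield upper bounds that we match with explicit examples, as well as a central limit theorem for noisy evaluations.

**Contributions.**

- **Exact cost of the measurement variance.** The uniform error is $\mathcal O(\ell^{q+1})$, and this order is attained. Constant $R$ still gives convergence, whereas $R\asymp h^q$ fails to give order $q$ for every $q\ge3$.
- **Recovery after an initial layer.** The worst error occurs at times of order $\ell$. At later times, the first-order filter has error of exact order $h^{q+1}+h^{3/2}R^{1/2}+hR$.
- **Optimal rate under random evaluation errors.** If the evaluations have noise variance $\sigma^2$ and $R=\sigma^2$, the error is $\mathcal O(h^{q+1}+\sigma\sqrt h)$ with high probability. No method with the same number of evaluations improves the second term.
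- **Coverage of credible sets.** For $R=\sigma^2\gg h^{2q-1}$, the credible ellipsoids of the first-order filter are asymptotically exact confidence sets. Those of the zeroth-order filter need not be.

## 2 Background

### 2.1 Problem Statement

We wish to approximate the solution $x:[0,T]\to\mathbb R^d$ of
$$
x'(t)=f(t,x(t)),\qquad x(0)=x_0,
$$
using the grid $t_k=kh$ with $h=T/N$. The $k$th evaluation of the vector field, at a point $y$, returns $f(t_k,y)+\xi_k$. The evaluation errors $\xi_k$ are deterministic in Section 3 and random in Section 4. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

### 2.2 Gaussian Process Prior

Fix $q\ge1$ and let $m_0$ be the Taylor polynomial of $x$ at $0$ of degree $q$. The prior is the process $X$ for which $X-m_0$ is the $q$-fold integral of a standard Wiener process in $\mathbb R^d$. This is the usual prior, with the exact initialization of [10]. Remark 4 treats inexact initial derivatives. Another constant diffusion coefficient only rescales $R$ and the posterior covariance.

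Given matrices $J_k$ and vectors $b_k$, put $\hat L_kz:=z'(t_k)-J_kz(t_k)$. We regard $b_k$ as an observation of $\hat L_kX$ with independent $\mathcal N(0,RI)$ error, where $R\ge0$. Define the block matrices
$$
K_n=[\operatorname{Cov}(\hat L_iX,\hat L_jX)]_{i,j\le n},\qquad k_n(t)=[\operatorname{Cov}(\hat L_iX,X(t))]_{i\le n}.
$$
The posterior mean and covariance after $n$ observations are
$$
m_n(t)=m_0(t)+k_n(t)^\top(K_n+RI)^{-1}[b_i-\hat L_im_0]_{i\le n},\tag{2}
$$
$$
P_n(t)=\operatorname{Cov}(X(t))-k_n(t)^\top(K_n+RI)^{-1}k_n(t).\tag{3}
$$

### 2.3 Gaussian ODE Filters

The filter obtains $J_k$ and $b_k$ by linearizing the ODE at its current prediction, using a matrix-valued function $J(t,y)$. The choice $J=0$ gives the zeroth-order filter EK0 of [2, 8]. The choice $J=\partial_yf$ gives the first-order filter EK1 of [3].

> **Algorithm 1** (Gaussian ODE filter)
>
> **Require:** order $q$, step size $h$, measurement variance $R$, linearization $J$.
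>
> For $k=1,\dots,N$:
> 1. Predict $x_k^-=m_{k-1}(t_k)$.
> 2. Set $J_k=J(t_k,x_k^-)$ and $b_k=f(t_k,x_k^-)+\xi_k-J_kx_k^-$.
> 3. Update the posterior by (2) and (3).

Since $(X,X',\dots,X^{(q)})$ is Markov, each iteration is one step of a Kalman filter. The output is the filtering mean, defined by $\hat x(t):=m_n(t)$ for $t\in[t_n,t_{n+1})\cap[0,T]$.

### 2.4 Evaluation Metric

We consider the *uniform error* and the *late error*,
$$
E_{\rm unif}:=\sup_{0\le t\le T}|\hat x(t)-x(t)|,\qquad E_{\rm late}:=\sup_{T/2\le t\le T}|\hat x(t)-x(t)|.
$$
We assess the reported uncertainty by the probability, over the evaluation errors, that $x(T)$ lies in the credible ellipsoid
$$
\mathcal C_\delta:=\bigl\{y:(y-\hat x(T))^\top P_N(T)^{-1}(y-\hat x(T))\le\chi^2_{d,1-\delta}\bigr\}.
$$
Here $\chi^2_{d,1-\delta}$ is the $(1-\delta)$-quantile of the chi-squared distribution with $d$ degrees of freedom.

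### 2.5 Measurement Noise: An Open Question

The global analysis of [8] relies on closed forms for the steady state of the Kalman recursion at $q=1$. Its authors also argue heuristically that constant $R$ should prevent convergence, because the Kalman gains then vanish as $h\to0$. Since their theorem gives order one for $p\ge1$, it is natural to expect order $q$ for $p\ge q$. We will see that neither expectation holds in general.

## 3 Error Bounds for Gaussian ODE Filters

We work throughout under the following condition.

**Assumption 1.** The functions $f$ and $J$ are infinitely differentiable on $[0,T]\times\mathbb R^d$, and $\partial_yf$, $J$ and $\partial_yJ$ are bounded.

The positive constants $c$, $C$ and $\ell_0$, and those implicit in $\mathcal O(\cdot)$ and $\lesssim$, may depend on $q,d,T,f,J$ and $x_0$. They never depend on $h$, $R$, $n$ or $t$.

### 3.1 Posterior Variance Bound

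The matrices $J_k$ depend on the errors that we want to control. Our first result therefore uses only their boundedness. Write (2) as
$$
m_n(t)=m_0(t)+\sum_{k\le n}W_{n,k}(t)(b_k-\hat L_km_0).
$$

**Theorem 1** (Posterior variance and weights). *Let $\ell\le\ell_0$ and $t\le\min\{t_{n+1},T\}$. Then*
$$
|P_n(t)|=\mathcal O(h^{2q}+hR),\qquad \sum_{k\le n}|W_{n,k}(t)|^2=\mathcal O(h).
$$
*For $1\le j\le q$, the posterior covariance of $X^{(j)}(t)$ is $\mathcal O(\ell^{2q+1-2j})$.*

The variance bound adapts an argument of Kim, Hong and Lee [12, Theorem 1] for GP regression with a nugget. They apply a sampling inequality and a Gagliardo–Nirenberg inequality to the posterior covariance function. Here the observations involve a differential operator, and we also need to control the weights. The second bound says that the weights have the mean square size of those of an ordinary quadrature rule. This is what limits the feedback of errors into later data.

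### 3.2 Uniform Error

**Theorem 2** (Uniform error).

*(a) If $\ell\le\ell_0$ and $\bar\xi:=(h\sum_{k\le N}|\xi_k|^2)^{1/2}\le1$, then*
$$
E_{\rm unif}=\mathcal O\bigl(\ell^{q+1}+\bar\xi\bigr)=\mathcal O\Bigl(h^{q+1}+(hR)^{\frac{q+1}{2q}}+\bar\xi\Bigr).
$$

*(b) For the problem $x'=t^q/q!$, $x(0)=0$, with exact evaluations, both EK0 and EK1 satisfy $E_{\rm unif}\ge c\min\{\ell,T\}^{q+1}$ for all $h$ and $R$.*

Thus, with exact evaluations and $h\to0$, these filters converge uniformly on every problem if and only if $hR\to0$.

### 3.3 Error After the Initial Layer

The lower bound in Theorem 2 comes from times of order $\ell$, before the data outweigh the prior. The filter later corrects much of this error.

**Theorem 3** (Late error). *Let $\ell\le\ell_0$ and let the evaluations be exact.*

*(a) For EK1 and every $t\in[0,T]$,*
$$
|\hat x(t)-x(t)|=\mathcal O\Bigl(h^{q+1}+h^{3/2}R^{1/2}+hR+\ell^{q+1}e^{-ct/\ell}\Bigr).
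$$
*For any other linearization, including EK0, the bound holds with an additional term $\ell^{q+2}$.*

*(b) There is a problem with $d=2$, independent of $h$ and $R$, on which both EK0 and EK1 satisfy*
$$
E_{\rm late}\ge c\bigl(h^{q+1}+h^{3/2}R^{1/2}+hR\bigr).
$$

The three terms have different origins. The first is the error of polynomial extrapolation over one step. The second is a quadrature error at the newest observation: it is half a step times an error of size $\sqrt{hR}$ in the derivative. The third is the bias from shrinkage towards the prior.

**Remark 1** (Explicit rates). Let $R\asymp h^p$ with $p>-1$. Theorems 2 and 3 give the following worst-case orders in $h$.

| Error | Exact order | Order at least $q$ if and only if |
|---|---|---|
| $E_{\rm unif}$ | $(q+1)\min\{1,\frac{p+1}{2q}\}$ | $p\ge2q-3+\frac2{q+1}$ |
| $E_{\rm late}$ | $\min\{q+1,\frac{p+3}2,p+1\}$ | $p\ge\max\{2q-3,q-1\}$ |

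All entries hold for EK1. For EK0, the first row and both thresholds hold without restriction. The late order holds for EK0 when $q\le2$ or $p\ge q-1$, since $\ell^{q+2}$ is then dominated by the other terms. In particular, $R\asymp h^q$ misses order $q$ in the uniform error for $q\ge3$, and in the late error for $q\ge4$.

**Remark 2** (Comparison with existing bounds). For $q=1$ the exact order is $\min\{2,p+1\}$, whereas [8] gives order one for $p\ge1$. Constant $R$ gives uniform order $(q+1)/(2q)$. The gains do vanish in this case, but an evaluation needs only a weight of order $h$, as in Euler's method. Lemma 7 shows that it receives such a weight.

**Remark 3** (Relation to smoothing splines). For $J=0$, the derivative $m_n'$ is a smoothing spline [13], and $(hR)^{1/(2q)}$ is its equivalent bandwidth [14]. Boundary bias and exponential localization are classical for such splines [15, 16]. A filter always reports its estimate at the boundary, so these effects determine its error. We prove the localization that we need with exponential weights, following the method of Agmon [17].

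## 4 Guarantees Under Random Evaluation Errors

We now let $\xi_k=\sigma\zeta_k$. The vectors $\zeta_k$ are i.i.d. from a fixed law with mean zero, identity covariance and finite fourth moment. The level $\sigma\in(0,\sigma_0]$ may depend on $h$, and $\sigma_0$ is fixed. The function $J$ is still evaluated exactly.

**Theorem 4** (Statistical rate).

*(a) Let $\ell\le\ell_0$. For every $t\in[0,T]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
|\hat x(t)-x(t)|=\mathcal O\bigl(\ell^{q+1}+\sigma\sqrt h\bigr),
$$
*where the constant also depends on $\delta$ and $\sigma_0$. If $R\le\sigma^2$, the bound is $\mathcal O(h^{q+1}+\sigma\sqrt h)$.*

*(b) Let the noise be Gaussian. There are two vector fields, with derivatives of each order bounded uniformly in $h$ and $\sigma$, such that every method using $N$ evaluations has error at least $c\sigma\sqrt h$ at time $T$ with probability at least $c$ on one of them. This holds even if the method knows $\partial_yf$ and all initial derivatives.*

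The rate does not require $R$ to match $\sigma^2$. The match matters for the reported uncertainty. Let $\Phi(t,s)$ be the propagator of the linear equation $z'=J(t,x(t))z$, and put
$$
\Sigma:=\int_0^T\Phi(T,s)\Phi(T,s)^\top ds.
$$

**Theorem 5** (Frequentist coverage). *Let $R=\sigma^2$ and $h\to0$, and fix $\delta\in(0,1)$.*

*(a) If $R/h^{2q-1}\to\infty$, then EK1 satisfies*
$$
\frac{\hat x(T)-x(T)}{\sqrt{hR}}\ \xrightarrow{\ d\ }\ \mathcal N(0,\Sigma),\qquad \frac{P_N(T)}{hR}\ \xrightarrow{\ \mathbb P\ }\ \Sigma.
$$
*Consequently, $\mathbb P(x(T)\in\mathcal C_\delta)\to1-\delta$.*

*(b) In the same regime, for every $\epsilon>0$ there is a linear problem on which EK0 satisfies $\limsup\mathbb P(x(T)\in\mathcal C_\delta)<\epsilon$.*

*(c) If $R/h^{2q-1}\to0$, then $\mathbb P(x(T)\in\mathcal C_\delta)\to1$ for every linearization.*

Part (a) includes noise of constant variance. In that case no individual evaluation becomes accurate as $h\to0$, yet one pass of the extended Kalman filter produces an asymptotically exact confidence set for the solution of a nonlinear ODE.

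**Remark 4** (Inexact initialization). Suppose that $m_0$ is any polynomial of degree at most $q$ with
$$
|m_0^{(j)}(0)-x^{(j)}(0)|\le\iota\,\ell^{q+1/2-j}\qquad(0\le j\le q)
$$
for some $\iota\le1$. Then Theorems 2(a) and 4(a) hold with an additional term $\iota\ell^q$, and Theorem 5(a) holds if $\iota\to0$. Appendix H gives the proof.

## 5 Conclusion

We have determined how the measurement variance affects Gaussian ODE filters of every order. The uniform error is governed by a single resolution parameter, and the late error of EK1 follows a sharper law with three regimes. When the measurement variance describes actual noise that dominates the discretization uncertainty, EK1 has the optimal rate and correct asymptotic coverage. Our analysis assumes a uniform grid and a constant diffusion coefficient, and its constants depend on the stiffness of the problem. We have not determined whether the additional late-time term $\ell^{q+2}$ for EK0 is attained. This matters only when $q\ge3$ and $p<q-1$.

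## A Notation and Preliminary Lemmas

Put
$$
\rho:=hR,\qquad\eta:=\ell^q=\max\{h^q,\sqrt\rho\}.
$$
We take $\ell_0\le\min\{1,T/4\}$ and decrease it finitely many times below. The letter $a$ denotes a unit vector in $\mathbb R^d$.

A pair $(n,t)$ is *admissible* if $0<t\le T$ and $t_n\le t\le t_{n+1}$. Given such a pair, functions are defined on $[0,t]$ and sequences are indexed by $1\le k\le n$. For sequences we write
$$
(\alpha,y)_n=h\sum_{k\le n}\alpha_k\cdot y_k,\qquad \|\alpha\|_n^2=h\sum_{k\le n}|\alpha_k|^2.
$$
A function appearing in these expressions stands for its values at $t_1,\dots,t_n$.

The reproducing kernel Hilbert space of $X-m_0$ on $[0,t]$ is
$$
V=\{z\in H^{q+1}(0,t;\mathbb R^d):z(0)=\dots=z^{(q)}(0)=0\},\qquad\langle v,z\rangle=\int_0^tv^{(q+1)}\cdot z^{(q+1)}.
$$
We use $\langle\cdot,\cdot\rangle$ also for functions that do not vanish at $0$. For any matrices $H_k$ with $|H_k|\le\sup|J|$, define
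$$
\mathcal Lz=\bigl(z'(t_k)-H_kz(t_k)\bigr)_{k\le n},\qquad\|z\|_*=\|z\|_V+\eta^{-1}\|\mathcal Lz\|_n.
$$
The choice $H_k=J_k$ gives the *filter operator* $\hat L$. The choice $H_k=J(t_k,x(t_k))$ gives the grid values of the *reference operator* $Lz:=z'-J(\cdot,x(\cdot))z$, which does not depend on the data.

The first lemma is a one-dimensional sampling inequality. General versions appear in [18].

**Lemma 1** (Sampling inequality). *Let $I$ be a bounded open interval of length at least $(q+1)\ell$, and let $u\in H^q(I)$. Then*
$$
\sum_{j\le q}\ell^{2j}\|u^{(j)}\|_{L_2(I)}^2+\sum_{j<q}\ell^{2j+1}\|u^{(j)}\|^2_{L_\infty(I)}\lesssim\eta^2\|u^{(q)}\|^2_{L_2(I)}+h\sum_{k\in\mathbb Z:\,kh\in I}|u(kh)|^2.
$$

*Proof.* Partition $I$ into intervals with lengths between $(q+1)h$ and $2(q+1)h$. Each has $q$ consecutive grid points in its interior. On each interval, compare $u$ with its Lagrange interpolant at these points. Summing the results gives
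$$
\|u\|^2_{L_2(I)}\lesssim h^{2q}\|u^{(q)}\|^2_{L_2(I)}+h\sum_{kh\in I}|u(kh)|^2.
$$
On the unit interval, the Gagliardo–Nirenberg inequality gives $\|u\|_{H^q}+\|u\|_{C^{q-1}}\lesssim\|u\|_{L_2}+\|u^{(q)}\|_{L_2}$. Rescale it to each piece of a partition of $I$ into intervals with lengths in $[\ell,2\ell]$, sum the squares, and use $h\le\ell$. ∎

**Lemma 2** (Point evaluations). *Every $z\in V$ satisfies*
$$
\|z\|_\infty+\|z'\|_{L_2}\lesssim\eta\|z\|_*,\qquad\|z^{(j)}\|_\infty\lesssim\eta\,\ell^{1/2-j}\|z\|_*\quad(1\le j\le q).
$$

*Proof.* Extend $z$ by zero to negative times. For $s\le t$, Lemma 1 applied to $z'$ on $(-(q+1)\ell,s)$ yields
$$
|z(s)|^2\le T\|z'\|_{L_2(0,s)}^2\lesssim\eta^2\|z\|_*^2+h\sum_{0<t_k<s}|z(t_k)|^2.
$$
Taking $s=t_1,\dots,t_n$ and applying the discrete Gronwall inequality gives $\max_k|z(t_k)|\lesssim\eta\|z\|_*$. Hence $\|z'\|_n\lesssim\eta\|z\|_*$. All the claims now follow from Lemma 1 on $(-(q+1)\ell,t)$. ∎

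Posterior means and covariances both solve a system of the following form. Given a bounded linear functional $\Lambda$ on $V$ and a sequence $y$, find $v\in V$ and a sequence $\alpha$ such that
$$
\langle v,z\rangle+(\alpha,\mathcal Lz)_n=\Lambda(z)\quad\text{for all }z\in V,\qquad\mathcal Lv=\rho\alpha+y.\tag{4}
$$
We estimate its solution by the inf-sup argument for saddle-point problems [19].

**Lemma 3** (Stability). *System (4) has a unique solution. If $|\Lambda(z)|\le M\|z\|_*$ for all $z\in V$, then*
$$
\|v\|_*+\eta\|\alpha\|_n\lesssim M+\eta^{-1}\|y\|_n.
$$

*Proof.* Fix a smooth function $g$ supported in $(-\frac12,\frac12)$ with $g(0)=0$ and $g'(0)=1$. For any sequence $\alpha$, the function $z_\alpha(s)=h\sum_k\alpha_kg((s-t_k)/h)$ belongs to $V$ and satisfies
$$
\mathcal Lz_\alpha=\alpha,\qquad \|z_\alpha\|_*\lesssim h^{-q}\|\alpha\|_n.
$$
In particular, $\mathcal L$ is onto. Let $\mathcal L^*$ be its adjoint with respect to $(\cdot,\cdot)_n$, and let $\lambda\in V$ represent $\Lambda$. Then (4) is equivalent to
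$$
v=\lambda-\mathcal L^*\alpha,\qquad(\mathcal L\mathcal L^*+\rho I)\alpha=\mathcal L\lambda-y,\tag{5}
$$
which is uniquely solvable.

Testing (4) with $z_\alpha$ gives $h^q\|\alpha\|_n\lesssim M+\|v\|_V$. Testing it with $v$ gives
$$
\|v\|_V^2+\rho\|\alpha\|_n^2=\Lambda(v)-(\alpha,y)_n.
$$
Put $S=\|v\|_V+\eta\|\alpha\|_n$ and $Y=\eta^{-1}\|y\|_n$. Since $\rho\le\eta^2$, we have $\|v\|_*\le S+Y$. Since $\eta^2\le h^{2q}+\rho$, the two tests imply
$$
S^2\lesssim M^2+M(S+Y)+SY.
$$
Therefore $S\lesssim M+Y$. ∎

## B Proof of Theorem 1

Call the solution $(r,w)$ of (4) with $y=0$ the *representer pair* of $\Lambda$. For $\mathcal L=\hat L$ we have $\mathcal L\mathcal L^*=hK_n$, so (5) gives $hw=(K_n+RI)^{-1}\hat L\lambda$. Thus $hw$ is the vector of weights in the posterior mean of $\Lambda(X)$. For a second functional $\Lambda'$, the same formula shows that $\Lambda'(r)$ is the posterior covariance of $\Lambda(X)$ and $\Lambda'(X)$. Testing (4) with $r$ gives, for any $\mathcal L$,
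$$
\Lambda(r)=\|r\|_V^2+\rho\|w\|_n^2.\tag{6}
$$
By Lemmas 2 and 3, again for any $\mathcal L$,
$$
\|r\|_V\lesssim M,\qquad\|w\|_n\lesssim M/\eta,\qquad\|r\|_\infty+\|r'\|_{L_2}\lesssim\eta M.\tag{7}
$$
In particular, $\Lambda(r)\lesssim M^2$.

Now work on the interval $[0,\min\{t_{n+1},T\}]$ and take $\Lambda(z)=a\cdot z^{(j)}(s)$ for any $s$ in it. Lemma 2 allows $M=C\eta$ for $j=0$, and $M=C\eta\ell^{1/2-j}$ for $j\ge1$. This gives the variance bounds. For $j=0$ we also obtain $\sum_k|hw_k|^2=h\|w\|_n^2\lesssim h$. Letting $a$ range over a basis gives the bound on the weights. ∎

## C Localization and Bias

In this appendix, (4) is always taken with the reference operator. The map $L$ is a bijection from $V$ onto the functions in $H^q(0,t)$ whose derivatives of orders $0,\dots,q-1$ vanish at $0$. Its inverse is
$$
G\psi(s)=\int_0^s\Phi(s,\tau)\psi(\tau)\,d\tau.
$$
If $\psi=Lz$, then $\|\psi\|_{H^q}+\|\psi\|_{C^{q-1}}\lesssim\|z\|_V$. Differentiating $z'=J(\cdot,x(\cdot))z+\psi$ repeatedly gives
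$$
z^{(q+1)}=\psi^{(q)}+\sum_{j<q}B_j\psi^{(j)}+Bz,\tag{8}
$$
where $B_j$ and $B$ are fixed smooth matrix functions on $[0,T]$.

We consider functionals of the form
$$
\Lambda(z)=\int_0^t\gamma\cdot Lz+\sum_{j<q}\beta_j\cdot(Lz)^{(j)}(t),\qquad\|\gamma\|_\infty+|\beta|\lesssim1.\tag{9}
$$
Two examples are needed.

- The functional $z\mapsto a\cdot z(t)$ has this form with $\beta=0$ and $\gamma=\phi$, where $\phi(s):=\Phi(t,s)^\top a$.
- The functional $z\mapsto-\langle x,z\rangle$ has this form. To see this, substitute (8), integrate the terms containing $\psi^{(j)}$ by parts, and apply Fubini's theorem to the term $BG\psi$. The boundary terms at $0$ vanish.

**Lemma 4** (Localization). *Let $(v,\alpha)$ be the representer pair of a functional (9), and put $u=Lv$. There is $c>0$ with the following property. For $s\in[0,t]$, write*
$$
\Theta(s)=\eta+|\beta|e^{-c(t-s)/\ell},\qquad I_s=[s-\ell,s+\ell]\cap[0,t].
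$$
*Then*
$$
|u^{(j)}(s)|\lesssim\ell^{q-j}\Theta(s)\quad(j<q),\qquad\int_{I_s}|u^{(q)}|^2+\rho h\sum_{k\le n:\,t_k\in I_s}|\alpha_k|^2\lesssim\ell\,\Theta(s)^2.\tag{10}
$$
*Consequently,*
$$
\|u^{(j)}\|_{L_1}\lesssim\ell^{q-j}(\eta+|\beta|\ell)\qquad(0\le j\le q).\tag{11}
$$

*Proof.* Since $|\Lambda(z)|\lesssim\|z\|_V$, (7) gives $\|v\|_V\lesssim1$ and $\|v\|_\infty\lesssim\eta$.

For $\kappa\in(0,1]$ let $\omega(\tau)=1/\cosh(\kappa(\tau-s)/\ell)$. Then $|\omega^{(j)}|\lesssim(\kappa/\ell)^j\omega$ and $\int\omega\le\pi\ell/\kappa$. Until $\kappa$ is fixed, implicit constants do not depend on it. Define
$$
\mathcal E^2=\int_0^t\omega|u^{(q)}|^2+\rho h\sum_{k\le n}\omega(t_k)|\alpha_k|^2,\qquad D=\sum_{j\le q}\ell^{j-q}|u^{(j)}|.
$$
Extend $u$ by zero to negative times and partition $(-\infty,t)$ into intervals of length $(q+1)\ell$. On each of them, $\omega$ varies by a factor of at most $e^{q+1}$. Apply Lemma 1 on each interval, using $u(t_k)=\rho\alpha_k$ and $\rho\le\eta^2$. This gives
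$$
\int_0^t\omega D^2\lesssim\mathcal E^2,\qquad\sup_{[0,t]}\omega^{1/2}|u^{(j)}|\lesssim\ell^{q-j-1/2}\mathcal E\quad(j<q).\tag{12}
$$
By the Cauchy–Schwarz inequality,
$$
\int\omega D\lesssim(\ell/\kappa)^{1/2}\mathcal E,\qquad \int\omega|u|\lesssim\eta(\ell/\kappa)^{1/2}\mathcal E.
$$

We test (4) with $z=G(\omega u)$. By (8) and the Leibniz rule,
$$
v^{(q+1)}=u^{(q)}+A_1+Bv,\qquad z^{(q+1)}=\omega u^{(q)}+A_2+Bz,
$$
where $|A_1|\lesssim\ell D$ and $|A_2|\lesssim(\kappa+\ell)\omega D$. Hence
$$
\langle v,z\rangle=\int(u^{(q)}+A_1)\cdot(\omega u^{(q)}+A_2)+\int Bv\cdot(\omega u^{(q)}+A_2)+\int v^{(q+1)}\cdot Bz.
$$
The first integral equals $\int\omega|u^{(q)}|^2+\mathcal O((\kappa+\ell)\mathcal E^2)$. The second is $\mathcal O(\|v\|_\infty\int\omega D)$, and the third is $\mathcal O(\|v\|_V\int\omega|u|)$. Both of these are $\mathcal O(\eta(\ell/\kappa)^{1/2}\mathcal E)$.

Next, $(\alpha,Lz)_n=\rho h\sum_k\omega(t_k)|\alpha_k|^2$. By (12) and the Leibniz rule, $|(\omega u)^{(j)}(t)|\lesssim\omega(t)^{1/2}\ell^{1/2}\mathcal E$ for $j<q$. Therefore
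$$
|\Lambda(z)|\lesssim\bigl(\eta\kappa^{-1/2}+|\beta|\omega(t)^{1/2}\bigr)\ell^{1/2}\mathcal E.
$$
Combining these estimates in (4) yields
$$
\mathcal E^2\le C(\kappa+\ell)\mathcal E^2+C\bigl(\eta\kappa^{-1/2}+|\beta|\omega(t)^{1/2}\bigr)\ell^{1/2}\mathcal E.
$$
Fix $\kappa$ and $\ell_0$ so that $C(\kappa+\ell_0)\le\frac12$. Then $\mathcal E\lesssim\ell^{1/2}\Theta(s)$ with $c=\kappa/2$. Since $\omega\gtrsim1$ on $I_s$, the definition of $\mathcal E$ and (12) give (10).

For $j<q$, (11) follows by integration. For $j=q$, sum the bound $\int_{I_s}|u^{(q)}|\lesssim\ell\Theta(s)$ over the points $s=t,t-\ell,t-2\ell,\dots$ in $[0,t]$. ∎

Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac13]$ and equals one on $[\frac23,\infty)$, and put $\chi(s)=\chi_0(s/\ell)$. By (8),
$$
|(G(\chi\phi))^{(q+1)}|\lesssim1+\ell^{-q}\mathbf 1_{[0,\ell]}.\tag{13}
$$
We will also use the elementary Riemann sum estimate
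$$
\Bigl|\int_0^t\phi\cdot\psi-(\phi,\psi)_n\Bigr|\le2h\|(\phi\cdot\psi)'\|_{L_1}\lesssim h\|\psi'\|_{L_1},\tag{14}
$$
which holds whenever $\psi\in H^1(0,t)$ and $\psi(0)=0$.

**Lemma 5** (Bias). *Let $(r,w)$ be the representer pair of $z\mapsto a\cdot z(t)$. Then*
$$
|\langle x,r\rangle|\lesssim h\eta+\eta^2+\ell^{q+1}e^{-ct/\ell}\lesssim\ell^{q+1}.
$$

*Proof.* Let $(v,\alpha)$ be the representer pair of $\Lambda=-\langle x,\cdot\rangle$, and put $u=Lv$. Testing each of the two systems with the solution of the other gives
$$
-\langle x,r\rangle=\langle v,r\rangle+\rho(\alpha,w)_n=a\cdot v(t)=\int_0^t\phi\cdot u.
$$
By (11), this is $\mathcal O(\ell^{q+1})$. That proves the lemma if $\ell=h$ or $t\le\ell$. We may therefore assume that $\rho=\eta^2$ and $t>\ell$.

Test (4) with $z=G(\chi\phi)$ and multiply by $\rho$ to obtain
$$
(u,\chi\phi)_n=\rho\bigl(\Lambda(z)-\langle v,z\rangle\bigr).\tag{15}
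$$
Since $\chi=1$ near $t$, the form (9) gives $|\Lambda(z)|\lesssim1$. By (8), the vanishing initial conditions and (10),
$$
\int_0^\ell|v^{(q+1)}|\lesssim\int_0^\ell|u^{(q)}|\lesssim\ell\,\Theta(0).
$$
Together with (13) and $\|v\|_V\lesssim1$, this gives $|\langle v,z\rangle|\lesssim1+\ell^{1-q}\Theta(0)$. Moreover, (10) gives $|(u,(1-\chi)\phi)_n|\lesssim\ell^{q+1}\Theta(0)$. Hence
$$
|(u,\phi)_n|\lesssim\eta^2+\ell^{q+1}e^{-ct/\ell}.\tag{16}
$$
Finally, (14) and (11) show that $(u,\phi)_n$ differs from $\int\phi\cdot u$ by $\mathcal O(h\eta)$. ∎

## D Proof of Theorem 2

Define the prediction error, the linearization error and the error in the matrix $J_k$ by
$$
\varepsilon_k=x_k^--x(t_k),\qquad\nu_k=f(t_k,x_k^-)-f(t_k,x(t_k))-J_k\varepsilon_k,\qquad\Delta_k=J_k-J(t_k,x(t_k)).
$$
Assumption 1 gives $|\nu_k|\lesssim|\varepsilon_k|$ and $|\Delta_k|\lesssim\min\{1,|\varepsilon_k|\}$. For EK1 it also gives $|\nu_k|\lesssim|\varepsilon_k|^2$. We write $e_n=m_n-x\in V$, so that $\varepsilon_{n+1}=e_n(t_{n+1})$. We write $\Delta z$ for the sequence $(\Delta_kz(t_k))_k$.

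**Lemma 6** (Error identity). *Let $(r,w)$ be the representer pair of $\Lambda$ for the reference operator, and let $|\Lambda(z)|\le M\|z\|_*$. There is a sequence $\alpha$ with $\rho\alpha=\hat Le_n-\nu-\xi$ such that*
$$
\Lambda(e_n)=-\langle x,r\rangle+(w,\xi)_n+(w,\nu)_n+Q,\qquad Q:=(w,\Delta e_n)_n+(\alpha,\Delta r)_n.\tag{17}
$$
*Moreover,*
$$
|Q|\lesssim\frac M\eta\|\Delta\|_n\bigl(\eta+\|\nu\|_n+\|\xi\|_n\bigr),\qquad|(w,\nu)_n|+|Q|\lesssim\frac M\eta(1+\|\xi\|_n)\|\varepsilon\|_n.\tag{18}
$$

*Proof.* Put $\alpha=(hK_n+\rho I)^{-1}(\hat Lm_0-b)$. By (2), $m_n=m_0-\hat L^*\alpha$ and $\hat Lm_n-b=\rho\alpha$. We also have $m_0^{(q+1)}=0$ and $b-\hat Lx=\nu+\xi$. Thus $(e_n,\alpha)$ solves (4) for the filter operator, with functional $-\langle x,\cdot\rangle$ and $y=\nu+\xi$. Lemmas 2 and 3 give
$$
\|e_n\|_\infty+\eta^2\|\alpha\|_n\lesssim\eta+\|\nu\|_n+\|\xi\|_n.\tag{19}
$$

On the grid, $Lz=\hat Lz+\Delta z$. Testing the system for $r$ with $e_n$, and the system for $e_n$ with $r$, we obtain
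$$
\Lambda(e_n)=\langle r,e_n\rangle+(w,\rho\alpha+\nu+\xi+\Delta e_n)_n,
$$
$$
\langle e_n,r\rangle=-\langle x,r\rangle-(\alpha,\rho w-\Delta r)_n.
$$
Substituting the second identity into the first gives (17). The first bound in (18) follows from (7) and (19). The second follows from the first, together with (7), $\|\nu\|_n\lesssim\|\varepsilon\|_n$ and $\|\Delta\|_n\lesssim\min\{1,\|\varepsilon\|_n\}$. ∎

**Part (a).** Take $\Lambda(z)=a\cdot z(t)$, so that $M\lesssim\eta$. The weights $w$ are deterministic and linear in $a$. We may therefore define a vector $Z_n(t)$ by $a\cdot Z_n(t)=(w,\xi)_n$.

Suppose that $\|\xi\|_N\le\Xi$, and allow constants to depend on $\Xi$. Lemmas 5 and 6 give
$$
|e_n(t)|\lesssim\ell^{q+1}+|Z_n(t)|+\|\varepsilon\|_n.
$$
At $t=t_{n+1}$, this implies
$$
\|\varepsilon\|_{n+1}^2\le(1+Ch)\|\varepsilon\|_n^2+Ch\bigl(\ell^{2q+2}+|Z_n(t_{n+1})|^2\bigr).
$$
Iterating, we find that every admissible pair satisfies
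$$
|e_n(t)|\lesssim\ell^{q+1}+|Z_n(t)|+\Bigl(h\sum_{k=1}^N|Z_{k-1}(t_k)|^2\Bigr)^{1/2}.\tag{20}
$$
By (7), $|Z_n(t)|\lesssim\|\xi\|_N=\bar\xi$. Taking $\Xi=1$ proves (a).

**Part (b).** Here EK0 and EK1 coincide, $m_0=0$, and $x(t)=t^{q+1}/(q+1)!$. If $\ell=h$, the claim follows from $\hat x(h/2)=0$.

Otherwise $\rho=\ell^{2q}$. Let $t\in[t_n,t_{n+1})$. The entries of $k_n(t)$ are $\mathcal O(t^{2q})$, the data are $\mathcal O(t^q)$, and $n\le t/h$. Since $|(K_n+RI)^{-1}|\le1/R$, formula (2) gives
$$
|\hat x(t)|\le C\,\frac{t^{3q+1}}{hR}=C\,t^{q+1}(t/\ell)^{2q}.
$$
At $t=c\min\{\ell,T\}$ with $c$ sufficiently small, this is at most $x(t)/2$. ∎

## E Proof of Theorem 3

Observe that $h\eta+\eta^2\asymp h^{q+1}+h^{3/2}R^{1/2}+hR$.

**Part (a).** If $\ell=h$, the claim is Theorem 2(a). Assume therefore that $\rho=\eta^2$. Theorem 2(a) gives $|\varepsilon_k|\lesssim\ell^{q+1}$. For $\Lambda(z)=a\cdot z(t)$, the first bound in (18) then gives $|Q|\lesssim\eta^2$. By (17) and Lemma 5,
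$$
|a\cdot e_n(t)|\le C_1\ell^{q+1}e^{-ct/\ell}+C(h\eta+\eta^2)+|(w,\nu)_n|.\tag{21}
$$
For EK1, the last term is $\mathcal O(\ell^{2q+2})$, and the proof is complete.

For a general linearization, apply Lemma 4 to $(r,w)$, for which $\beta=0$. It gives $h\sum_{t_k\in I_s}|w_k|^2\lesssim\ell$. By the Cauchy–Schwarz inequality, $h\sum_{t_k\in I_s}|w_k|\lesssim\ell$. Summing over $s=0,\ell,2\ell,\dots$ yields
$$
h\sum_k|w_k|e^{-ct_k/\ell}\lesssim\ell.
$$
Put $\tilde\varepsilon_k=\max\{0,|\varepsilon_k|-C_1\ell^{q+1}e^{-ct_k/\ell}\}$. Then
$$
|(w,\nu)_n|\lesssim\ell^{q+2}+\|\tilde\varepsilon\|_n.
$$
Inserting this into (21) at $t=t_{n+1}$ gives
$$
\tilde\varepsilon_{n+1}\lesssim h\eta+\eta^2+\ell^{q+2}+\|\tilde\varepsilon\|_n.
$$
The discrete Gronwall inequality now yields $\|\tilde\varepsilon\|_N\lesssim h\eta+\eta^2+\ell^{q+2}$, and (21) gives the claim.

**Part (b).** Let $x_{[1]}(t)=t^{q+1}/(q+1)!$. Let $x_{[2]}$ be a smooth function that equals $t^{2q}/(2q)!$ on $[0,T/4]$ and vanishes on $[T/2,T]$. Take $x_0=0$ and
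$$
f(t,y)=\bigl(x_{[1]}'(t),x_{[2]}'(t)\bigr).
$$
Both filters have $J=0$ and $\nu=\Delta=0$, and they treat the two coordinates separately. In each coordinate, $e_n$ is the function $v$ in the proof of Lemma 5, with $u=e_n'$ and $\phi=1$. We prove three lower bounds. Below, $\theta\in(0,1)$ is a sufficiently small constant.

*Step 1: $E_{\rm late}\gtrsim h^{q+1}$.* On $[t_{N-1},T)$ the output is a polynomial of degree at most $q$. By scaling, its uniform distance from $x_{[1]}$ on this interval is at least $ch^{q+1}$.

*Step 2: $E_{\rm late}\gtrsim\eta^2$ if $h\le\theta\ell$.* In this case $\rho=\eta^2$. Consider the second coordinate with $(n,t)=(N,T)$. Since $x_{[2]}$ vanishes near $T$, the functional $\Lambda=-\langle x_{[2]},\cdot\rangle$ has $\beta=0$. Hence $\Theta\equiv\eta$ in Lemma 4.

For $z=G\chi$, integration by parts and (10) give
$$
\Lambda(z)=-\int_0^\ell\frac{s^{q-1}}{(q-1)!}\chi^{(q)}(s)\,ds=(-1)^q,\qquad|\langle v,z\rangle|\lesssim\ell^{-q}\int_0^\ell|u^{(q)}|\lesssim\ell.
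$$
We also have $|(u,1-\chi)_N|\lesssim\ell\eta^2$ by (10), and $h\|u'\|_{L_1}\lesssim\eta^2h/\ell$ by (11). Therefore (14) and (15) imply
$$
e_N(T)=\eta^2\bigl((-1)^q+\mathcal O(\ell+h/\ell)\bigr).
$$
This proves the claim for small $\ell_0$ and $\theta$.

*Step 3: $E_{\rm late}\gtrsim h\eta$ if $h\le\theta\ell$ and $\eta\le\theta h$.* These conditions force $q\ge2$. Consider the first coordinate at $t=t_n>T/2$. The trapezoidal rule, (16) and (11) give
$$
\begin{aligned}
e_n(t_n)&=(u,1)_n-\tfrac h2u(t_n)+\mathcal O(h^2\|u''\|_{L_1})\\
&=-\tfrac h2e_n'(t_n)+\mathcal O(\eta^2+h^2\eta/\ell)\\
&=-\tfrac h2e_n'(t_n)+\mathcal O(\theta h\eta).
\end{aligned}\tag{22}
$$
Apply (17) to $\Lambda(z)=z'(t_n)$. Since $x_{[1]}^{(q+1)}=1$, it gives
$$
e_n'(t_n)=-r^{(q)}(t_n)=-\Gamma_n,
$$
where $\Gamma_n$ is the covariance of $X'(t_n)$ and $X^{(q)}(t_n)$ given $n$ observations.

Let $U_n$ be the variance of $X^{(q)}(t_n)$ given $n$ observations. Let $S_n$ be $R$ plus the variance of $X'(t_n)$ given $n-1$ observations. Theorem 1 gives $U_n\lesssim\ell$ and
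$$
S_n\lesssim R+\ell^{2q-1}=R(1+h/\ell)\le2R.
$$
Over one step, the Wiener process $X^{(q)}$ gains variance $h$. Before the $n$th observation, its covariance with $X'(t_n)$ equals $\Gamma_nS_n/R$. Gaussian conditioning therefore gives
$$
U_n=U_{n-1}+h-\Gamma_n^2S_n/R^2.
$$
Summing over the indices with $t_n>T/2$ yields
$$
\sum_{t_n>T/2}\Gamma_n^2S_n/R^2\ge T/2-U_N\ge T/4.
$$
There are at most $T/h$ such indices, so one of them has $\Gamma_n^2\gtrsim hR=\eta^2$. For small $\theta$, the claim follows from (22).

It remains to combine the three steps. If $h>\theta\ell$, then $h\eta+\eta^2\lesssim h^{q+1}$, and Step 1 suffices. If $h\le\theta\ell$ and $\eta>\theta h$, then $h\eta\lesssim\eta^2$, and Step 2 suffices. In the remaining case $\eta^2\le h\eta$, and Step 3 applies. ∎

## F Proof of Theorem 4

**Part (a).** For deterministic weights, independence and the moment assumptions give
$$
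\mathbb E(w,\xi)_n^2=\sigma^2h\|w\|_n^2,\qquad\mathbb E(w,\xi)_n^4\lesssim\bigl(\sigma^2h\|w\|_n^2\bigr)^2.\tag{23}
$$
Hence $\mathbb E|Z_n(t)|^2\lesssim\sigma^2h$ for every admissible pair. Also, $\mathbb E\|\xi\|_N^2\le dT\sigma_0^2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\|\xi\|_N^2\le\frac{2dT\sigma_0^2}{\delta},\qquad|Z_n(t)|^2+h\sum_{k=1}^N|Z_{k-1}(t_k)|^2\lesssim\frac{\sigma^2h}\delta.
$$
On this event, (20) gives the first claim. If $R\le\sigma^2$, then $\ell^{q+1}\le h^{q+1}+\sqrt\rho\le h^{q+1}+\sigma\sqrt h$.

**Part (b).** Fix a nonzero smooth function $g$ with values in $[0,1]$ and support in $(0,T)$. Let
$$
f_\pm(t,y)=\pm\sigma\sqrt h\,g(t)\,a.
$$
The two problems have the same Jacobian and the same initial derivatives. Their solutions at time $T$ are at distance $2\sigma\sqrt h\int g$.

Each evaluation, wherever it is made, contributes at most $2h$ to the Kullback–Leibler divergence between the two laws of the data. By the chain rule, the total divergence is at most $2T$. When the divergence is at most $K$, every test errs with probability at least $e^{-K}/4$ under one of the two hypotheses [20, Theorem 2.2]. Applying this to the test that selects the solution nearer to the method's output proves the claim. ∎

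## G Proof of Theorem 5

We first identify the limit of the weights.

**Lemma 7** (Limiting weights). *Let $\rho=\eta^2$, and let $(r,w)$ be the representer pair of $z\mapsto a\cdot z(t)$ for the reference operator. Then*
$$
\eta^{-1}\|r\|_V+\|w-\phi\|_n\lesssim\ell^{1/2}+h/\ell.
$$

*Proof.* Put $r_0=\rho G(\chi\phi)$. By (13), $\|r_0\|_V\lesssim\eta\ell^{1/2}$. The pair $(r-r_0,w-\phi)$ solves (4) with
$$
\Lambda(z)=\int_0^t\phi\cdot Lz-(\phi,Lz)_n-\langle r_0,z\rangle,\qquad y=\rho(1-\chi)\phi.
$$
Lemma 1, applied to the zero extension of $Lz$, gives $\|(Lz)'\|_{L_2}\lesssim\ell^{-1}\eta\|z\|_*$. By (14), we may therefore take $M\lesssim\eta(h/\ell+\ell^{1/2})$. Since $\|y\|_n\lesssim\eta^2\ell^{1/2}$, Lemma 3 completes the proof. ∎

In parts (a) and (b), we have $\ell\to0$ and $h/\ell\to0$, and $\eta^2=\rho=\sigma^2h$ for all small $h$.

**Part (a).** Write $e=e_N$.

*Preliminary bounds.* We have $\|\xi\|_N=\mathcal O_{\mathbb P}(1)$. By (20) and (23),
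$$
\Bigl(h\sum_k|\varepsilon_k|^4\Bigr)^{1/4}=\mathcal O_{\mathbb P}(\eta).\tag{24}
$$
The same bound holds for $\Delta_k$. Since we consider EK1, it also follows that $\|\nu\|_N=\mathcal O_{\mathbb P}(\eta^2)$.

Next apply Lemma 6 with $(n,t)=(N,T)$ to $\Lambda(z)=a\cdot z^{(j)}(t_k)$, where $j\in\{0,1\}$ and $M\asymp\eta\ell^{-j/2}$. By (7), the first term of (17) is $\mathcal O(M)$. By (7) and (23), the second has fourth moment $\mathcal O(M^4)$. By (18) and (24), the remaining terms are $\mathcal O_{\mathbb P}(M)$ uniformly in $k$. Therefore
$$
\Bigl(h\sum_k|e^{(j)}(t_k)|^4\Bigr)^{1/4}=\mathcal O_{\mathbb P}(\eta\ell^{-j/2}),\qquad j\in\{0,1\}.\tag{25}
$$

*The posterior mean.* Now take $\Lambda(z)=a\cdot z(T)$ in (17). By (7), $\|w\|_N\lesssim1$ and $\|r\|_\infty+\|r'\|_{L_1}\lesssim\rho$. Lemma 5 gives $\langle x,r\rangle=o(\eta)$. By (24), (25) and Hölder's inequality, both $(w,\nu)_N$ and $(w,\Delta e)_N$ are $\mathcal O_{\mathbb P}(\eta^2)$. The last term of (17) is
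$$
(\alpha,\Delta r)_N=\rho^{-1}(\hat Le-\nu,\Delta r)_N-\rho^{-1}(\xi,\Delta r)_N.
$$
The first summand has absolute value at most
$$
C\|\hat Le-\nu\|_N\|\Delta\|_N=\mathcal O_{\mathbb P}(\eta^2\ell^{-1/2})=o_{\mathbb P}(\eta).
$$
For the second, note that $r$ is deterministic and that $\Delta_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. The sum is therefore a martingale, and
$$
\mathbb E\bigl[\rho^{-2}(\xi,\Delta r)_N^2\bigr]=\rho^{-2}\sigma^2h\,\mathbb E\|\Delta r\|_N^2\lesssim\eta^2\,\mathbb E\|\Delta\|_N^2=o(\eta^2).
$$
The last step holds because $\|\Delta\|_N$ is bounded and tends to zero in probability.

Finally, Lemma 7 and (23) give $(w-\phi,\xi)_N=o_{\mathbb P}(\eta)$. Altogether,
$$
\eta^{-1}a\cdot e(T)=\sqrt h\sum_{k=1}^N\phi(t_k)\cdot\zeta_k+o_{\mathbb P}(1).
$$
Since $\phi$ is continuous, the Lindeberg central limit theorem shows that the right side converges in distribution to $\mathcal N(0,a^\top\Sigma a)$. The Cramér–Wold device gives the first limit.

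*The posterior covariance.* By (6) and Lemma 7, $\Lambda(r)/\rho\to a^\top\Sigma a$. Let $(\hat r,\hat w)$ be the representer pair of the same functional for the filter operator, so that $\Lambda(\hat r)=a^\top P_N(T)a$. Testing each system with the solution of the other, and then using (7), gives
$$
\Lambda(\hat r)-\Lambda(r)=(w,\Delta\hat r)_N+(\hat w,\Delta r)_N=\mathcal O(\rho\|\Delta\|_N)=o_{\mathbb P}(\rho).
$$
Polarization gives the second limit. Since $\Sigma$ is positive definite, the coverage statement follows from Slutsky's lemma.

**Part (b).** Take $d=2$, $x_0=0$ and $f(t,y)=(0,\mu y_1)$, so that $x\equiv0$. For EK0 we have $\Phi=I$, $\Delta=0$ and $\nu_k=(0,\mu\varepsilon_{k,1})$. By (6) and Lemma 7, $P_N(T)/\rho\to TI$.

By (17), (23) and Lemma 7, the first coordinate $\varepsilon_{k,1}$ differs from $h\sum_{i<k}\xi_{i,1}$ by a variable of mean square $o(\rho)$, uniformly in $k$. Applying the same three results to the second coordinate gives
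$$
\hat x_2(T)=h\sum_{k=1}^N\xi_{k,2}+\mu h\sum_{k=1}^N(T-t_k)\xi_{k,1}+o_{\mathbb P}(\eta).
$$
Hence $\hat x_2(T)/\sqrt{P_N(T)_{22}}$ converges in distribution to $\mathcal N(0,1+\mu^2T^2/3)$. If $x(T)\in\mathcal C_\delta$, the square of this ratio is at most $\chi^2_{2,1-\delta}$. The limiting probability of that event is below $\epsilon$ when $\mu$ is large.

**Part (c).** Let $z$ be the piecewise Hermite interpolant of degree $2q+1$ whose derivatives of orders $0,\dots,q$ vanish at $0$ and which satisfies, for $k\ge1$,
$$
z(t_k)=t_ka,\qquad z'(t_k)=t_kJ_ka,\qquad z^{(j)}(t_k)=0\quad(2\le j\le q).
$$
Then $z\in V$ and $\hat Lz=0$. After a cell is rescaled to unit length, the interpolation data of $z-z(t_{k-1})$ are $\mathcal O(h)$. It follows that $\|z\|_V\lesssim h^{-q}$.

Test the system for $(\hat r,\hat w)$ with $z$. By (6),
$$
T=\langle\hat r,z\rangle\lesssim h^{-q}\bigl(a^\top P_N(T)a\bigr)^{1/2}.
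$$
Thus $P_N(T)\succeq ch^{2q}I$. If $R/h^{2q-1}\to0$, Theorem 4(a) gives $|\hat x(T)-x(T)|=o_{\mathbb P}(h^q)$, so the coverage tends to one. ∎

## H Proof of Remark 4

Let $\pi$ be the difference between $m_0$ and the exact Taylor polynomial, and put $\tilde\pi=(1-\chi)\pi$. This function is supported in $[0,\ell]$ and satisfies $|\tilde\pi^{(j)}|\lesssim\iota\ell^{q+1/2-j}$ for $j\le q+1$. Hence
$$
\|\tilde\pi^{(q+1)}\|_{L_2}\lesssim\iota,\qquad\|L\tilde\pi\|_n+\|\hat L\tilde\pi\|_n\lesssim\iota\eta.
$$
The function $e_n-\tilde\pi$ belongs to $V$. The pair $(e_n-\tilde\pi,\alpha)$ solves (4) for the filter operator, with functional $-\langle x+\tilde\pi,\cdot\rangle$ and $y=\nu+\xi-\hat L\tilde\pi$. Since $\iota\le1$, the bounds (19) and (18) remain valid.

Repeating the proof of Lemma 6 adds the term
$$
\Lambda(\tilde\pi)-\langle\tilde\pi,r\rangle-(w,L\tilde\pi)_n
$$
to the right side of (17). For $\Lambda(z)=a\cdot z^{(j)}(s)$ with $j\in\{0,1\}$, this term is $\mathcal O(\iota\eta\ell^{-j/2})$ by (7). Consequently, (20) holds with an additional term $\iota\eta$, which proves the claims about Theorems 2(a) and 4(a). The bounds (24) and (25) are unchanged. If $\iota\to0$, the additional term at time $T$ is $o(\eta)$, so the proof of Theorem 5(a) applies as well. ∎
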